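\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbf R}
\newcommand{\UU}{\mathbf U}
\newcommand{\CC}{\mathbf C}
\newcommand{\ee}{\mathbf e}
\newcommand{\EE}{\mathbb E}
\newcommand{\BB}{\mathfrak B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cen}{\operatorname{cen}}
\newcommand{\AP}{\operatorname{AP}}
\newcommand{\lw}{\underline\omega}
\newcommand{\algrule}{\par\noindent\rule{\textwidth}{1pt}\par\noindent}

\title{A Level Auxiliary Problem Method for Nonlinear Convex Cone Programming:\\ Rates beyond $O(1/t)$ from the Gaussian Width of the Multiplier Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

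\begin{document}
\maketitle

\begin{abstract}
Nonlinear Convex Cone Programming (NCCP) problems can be solved by the Variant Auxiliary Problem Principle (VAPP) of Zhao and Zhu at the rate $O(1/t)$, or $O(1/t^2)$ under strong convexity. We improve both rates by using the shape of the cone. Our method solves the same decomposable subproblems as VAPP and allows nonsmooth objectives and constraints. Its rate is $O(t^{-4/3})$ in general, $O(t^{-3/2})$ when no curved term is linearized, and $O(t^{-3})$ under strong convexity. The cone enters only through the Gaussian width of the multiplier set, which is of order $\sqrt{\log m}$ for $m$ inequality constraints with a Slater point. Given such a point, the output is exactly feasible. For every cone with nonempty interior, we prove that the dependence on the Gaussian width in the last two rates is optimal for deterministic methods up to logarithmic factors. For orthants, $\nu$-norm cones, and products of second-order or semidefinite cones, we determine the corresponding optimal rates, up to at most a logarithmic factor, for all $t$ up to a constant multiple of $m$.
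\end{abstract}

\section{Introduction}
We study the Nonlinear Convex Cone Programming (NCCP) problem
\begin{equation}
\mbox{(P):}\qquad \min_{u\in\UU}\ F(u)=G(u)+J(u)\qquad\mbox{s.t.}\quad\Theta(u)=\Omega(u)+\Phi(u)\in-\CC .
\end{equation}
Here $\UU\subset\RR^n$ is closed and convex, and $\CC\subset\RR^m$ is a closed convex cone with dual cone $\CC^*$. The functions $G,J$ are convex. The mappings $\Omega,\Phi$ are $\CC$-convex, meaning that $\ip p\Omega$ and $\ip p\Phi$ are convex for all $p\in\CC^*$. Only $G$ and $\Omega$ are assumed smooth. The optimal value is denoted by $F^*$.

This class contains convex nonlinear, second-order cone and semidefinite programs. Large instances often consist of many blocks of variables tied together by the constraint. Decomposition methods send a price vector to the blocks, solve the block problems in parallel, and update the price. We ask how many such rounds are needed.

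\subsection{Previous work on VAPP and motivation}
Let $K$ be a differentiable, $\beta$-strongly convex core function on $\UU$, and let $D(u,v)=K(u)-K(v)-\ip{\nabla K(v)}{u-v}$. Extending Cohen and Zhu~\cite{CZ}, Zhao and Zhu~\cite{ZZ} base their method on the auxiliary problem
\begin{equation}\label{eq:AP}
\AP(y,q,v,\epsilon)=\arg\min_{u\in\UU}\ \ip{\nabla G(y)}u+J(u)+\ip q{\nabla\Omega(y)u+\Phi(u)}+\frac1\epsilon D(u,v).
\end{equation}
It splits over the blocks whenever $\UU$, $J$, $\Phi$ and $K$ do. With $\Pi$ the projection onto $\CC^*$, their iteration is as follows.
\algrule
\textbf{VAPP for solving (P)~\cite{ZZ}}
\[
q^j=\Pi\big(p^j+\gamma\Theta(u^j)\big),\qquad u^{j+1}=\AP(u^j,q^j,u^j,\epsilon^j),\qquad p^{j+1}=\Pi\big(p^j+\gamma\Theta(u^{j+1})\big).
\]
\algrule
Let $B$ be the smoothness constant of the linearized terms and $\tau$ the Lipschitz constant of $\Theta$. Let $R$ bound the initial distance to a solution, and let $M$ bound the Euclidean norm of a multiplier. With the best $\gamma$, Theorem~2 of~\cite{ZZ} gives an error of order $(BR^2+\tau RM)/t$ after $t$ iterations. Theorem~5 there gives $O(1/t^2)$ for strongly convex problems.

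In~\cite{ZZ}, the bound $M$ is computed from a Slater point. That computation confines the multipliers to a set much smaller than a ball. For $\CC=\RR^m_+$ it is the simplex $\{p\ge0:\sum_ip_i\le M\}$. This raises two questions.
\begin{itemize}
\item[(i)] Does the shape of this set allow faster rates with the same subproblem~\eqref{eq:AP}?
\item[(ii)] Which property of the cone determines the best rate?
\end{itemize}

\subsection{Related work}
We first recall primal-dual methods. Mirror-Prox~\cite{Nem} has rate $O(1/t)$, and the method of Hamedani and Aybat~\cite{HA} has rates $O(1/t)$ and $O(1/t^2)$. For bilinear coupling, Chen, Lan and Ouyang~\cite{CLO} obtain $O(BR^2/t^2+\tau RM/t)$. For smooth inequality constraints, Zhang and Lan~\cite{ZL} reach accuracy $\eta$ with $O(\eta^{-1/2})$ full Jacobians, but with $O(\eta^{-1})$ primal-dual steps. Recent restarted and parameter-free methods appear in~\cite{AW,SGW}. Ouyang and Xu~\cite{OX} proved that $1/t$ and $1/t^2$ are optimal when the multiplier is described only by its Euclidean norm. The $o(t^{-2})$ rate of He~\cite{He} counts minimizations of an augmented Lagrangian, which in general do not decompose.

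A second line of work applies cutting planes to a dual space of small dimension. See Xu~\cite{Xu}, and Fomin and Gasnikov~\cite{FG}, who also carry information from one accelerated inner run to the next. These bounds grow at least linearly in $m$. Our interest is in the range $t\lesssim m$.

The closest results concern mismatched geometry. Bullins et al.~\cite{BGMM}, Mart\'inez-Rubio and Guzm\'an~\cite{MG}, and Loginov et al.~\cite{Log} improve the classical rates for minimization over sets such as the $\ell_1$ ball when regularity is measured in a different norm. The last two papers use stable centers of nested convex sets~\cite{BKLLS}, and~\cite{Log} bounds their movement by a Gaussian width. We take this principle from them. When $B=0$, one subproblem~\eqref{eq:AP} yields a gradient of a smoothed dual function. Methods of this kind can then be applied to the dual, so we do not claim the exponents for the dual value over $\ell_p$ balls as new. When $B>0$, computing such a gradient by an accelerated method takes order $\eta^{-1/2}$ subproblems, which cancels the gain.

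Finally, Karmarkar, O'Carroll and Sidford~\cite{KOS} solve $\ell_1$-$\ell_1$ and $\ell_2$-$\ell_1$ matrix games with $\tilde O(\eta^{-2/3})$ matrix-vector products. They need a weaker norm bound than ours, but their coupling is a fixed matrix.

\subsection{Contributions and organization of this paper}
We introduce a level version of VAPP, called VAPP-L, which solves one problem~\eqref{eq:AP} per iteration. Let $P$ be the multiplier set and $w(P)$ its Gaussian width. Our bounds involve a width $\omega_k(P)$ that is at most the radius of $P$ and at most $w(P)/\sqrt k$.
\begin{itemize}
\item[(i)] For convex (P), the error after $t$ iterations is of order
\[
\min_{1\le k\le t}\Big\{\frac{kBR^2}{t^2}+\frac{\tau R\,\omega_k(P)}t\Big\}.
\]
The choice $k=1$ already gives $BR^2/t^2+\tau RM/t$. The best $k$ gives $O(t^{-4/3})$, and $O(\tau Rw(P)t^{-3/2})$ if $B=0$.
\item[(ii)] For strongly convex (P), and more generally under quadratic growth, the leading term is $\tau^2\omega_t(P)^2/(\mu t^2)=O(t^{-3})$ for any $B$.
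\item[(iii)] We prove lower bounds for deterministic methods. They show for every cone with nonempty interior that $w(P)$ is the right constant, up to logarithms, in the rates $t^{-3/2}$ and $t^{-3}$. For the standard cones they match the $\omega_t(P)$ terms, up to logarithms, throughout the range $t\lesssim m$.
\end{itemize}
We do not know whether the exponent $4/3$ for convex problems with $B>0$ is optimal. We do not address the linear convergence theorem of~\cite{ZZ}, which assumes a primal-dual error bound.

Section~\ref{sec:pre} collects the assumptions and geometric tools. Section~\ref{sec:alg} presents VAPP-L and its rates, and Section~\ref{sec:low} gives the lower bounds. Section~\ref{sec:impl} discusses implementation. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
Unmarked norms are Euclidean, $\BB$ is the unit ball of $\RR^m$, and $g$ is a standard Gaussian vector. The letter $c$ denotes positive absolute constants whose value may change.

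\subsection{Lagrangian, multiplier set and feasibility}
Let $L(u,p)=F(u)+\ip p{\Theta(u)}$. Fix $u^0\in\UU$ and a compact convex \emph{multiplier set} $P\subset\CC^*$ with diameter $d_P>0$.

\begin{assumption}\label{as}
{\rm(H$_1$)} $J$ is lower semicontinuous and proper on $\UU$.\\
{\rm(H$_2$)} For each $p\in P$, the gradient of $G+\ip p\Omega$ is $B$-Lipschitz on $\UU$.\\
{\rm(H$_3$)} $\Theta$ is $\tau$-Lipschitz on $\UU$, with $\tau>0$.\\
{\rm(H$_4$)} {\rm(P)} has a solution $u^*$ with $D(u^*,u^0)\le\beta R^2/2$, where $R>0$.
\end{assumption}
These conditions follow from those of~\cite{ZZ}, with $B=B_G+B_\Omega$ and $R$ large enough. One can always arrange $B=0$ by moving $G$ into $J$ and $\Omega$ into $\Phi$. This preserves the decomposition if $G$ and $\Omega$ are separable. Define
\[
f(u)=\max_{p\in P}L(u,p),\qquad \psi_R(p)=\inf\{L(u,p):u\in\UU,\ D(u,u^0)\le\beta R^2/2\}.
\]
For $p\in P$ we have $\psi_R(p)\le L(u^*,p)\le F^*$. So the gap $f(u)-\psi_R(p)$ bounds $f(u)-F^*$, which in turn controls suboptimality and feasibility.

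\begin{proposition}[\textbf{Suboptimality and feasibility}]\label{pr:feas}
Let $u\in\UU$ satisfy $f(u)-F^*\le\eta$.
\begin{itemize}
\item[\rm(i)] Suppose an optimal multiplier has norm at most $M$, and $P=\CC^*\cap(M+1)\BB$. Then $\|\Pi(\Theta(u))\|\le\eta$ and $-M\eta\le F(u)-F^*\le\eta$.
\item[\rm(ii)] Suppose $\hat u\in\UU$, $\ee\in\operatorname{int}\CC$ and $\Delta>0$ satisfy
\begin{equation}\label{eq:slater}
\Theta(\hat u)+\ee\in-\CC,\qquad F(\hat u)-F^*\le\Delta,\qquad P=\{p\in\CC^*:\ip p\ee\le\Delta\}.
\end{equation}
Then $P$ contains all optimal multipliers. With $\lambda=\max_{p\in P}\ip p{\Theta(u)}/\Delta$, the point $\tilde u=(u+\lambda\hat u)/(1+\lambda)$ is feasible and $F(\tilde u)-F^*\le\eta$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Here $f(u)=F(u)+(M+1)\|\Pi(\Theta(u))\|$, while $F^*\le L(u,p^*)\le F(u)+M\|\Pi(\Theta(u))\|$.

(ii) An optimal multiplier satisfies $F^*\le L(\hat u,p^*)\le F(\hat u)-\ip{p^*}\ee$, so it lies in $P$. Next, $\lambda\ge0$, and $\ip p{\Theta(u)-\lambda\ee}\le0$ for all $p\in\CC^*$ with $\ip p\ee=\Delta$. These $p$ generate $\CC^*$, so $\Theta(u)-\lambda\ee\in-\CC$. By $\CC$-convexity, $\tilde u$ is feasible. Finally, $(1+\lambda)(F(\tilde u)-F^*)\le F(u)-F^*+\lambda\Delta=f(u)-F^*$.
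\end{proof}

\subsection{Widths and centers of convex sets}
The Gaussian width of a compact convex set $Q\subset\RR^m$ is $w(Q)=\EE h_Q(g)$, where $h_Q(\xi)=\max_{y\in Q}\ip\xi y$. Restricting the maximum to two points shows that $\operatorname{diam}Q\le\sqrt{2\pi}\,w(Q)$.

\begin{definition}
For real $k\ge1$, let
\[
\omega_k(P)=\inf\big\{r+w(Q)/\sqrt k:\ r\ge0,\ Q\mbox{ compact and convex},\ P\subset Q+r\BB\big\}.
\]
\end{definition}
Taking for $Q$ a point shows that $\omega_k(P)$ is at most the radius of $P$. Taking $Q=P$ gives $\omega_k(P)\le w(P)/\sqrt k$. Moreover,
\begin{equation}\label{eq:om}
d_P\le3\sqrt k\,\omega_k(P),\qquad \omega_{k'}(P)\le\sqrt{k/k'}\,\omega_k(P)\quad(1\le k'\le k).
\end{equation}

Fix $Q,r$ with $P\subset Q+r\BB$, and a scale $\sigma>0$. For a nonempty compact convex set $S\subset P$, put
\[
V_S(\xi)=\min_{y\in Q,\,p\in S}\frac{\|\xi-y\|^2+\|y-p\|^2}{2\sigma^2},\qquad Z(S)=(2\pi\sigma^2)^{-m/2}\int_{\RR^m}e^{-V_S(\xi)}d\xi .
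\]
The minimizer $(y(\xi),p(\xi))$ is unique. The \emph{center} of $S$ is $\cen(S)=\EE\,p(\xi)$, where $\xi$ has density proportional to $e^{-V_S}$. The potential $Z$ is a modification of the Wills functional~\cite{McM,Vit}. Related centers of thickened bodies are used in~\cite{BKLLS,Gol}.

\begin{proposition}[\textbf{Cuts that miss the center}]\label{pr:center}
\leavevmode
\begin{itemize}
\item[\rm(i)] $-r^2/(2\sigma^2)\le\log Z(S)\le w(Q)/\sigma$.
\item[\rm(ii)] If $S'\subset S$ is nonempty, compact and convex, and $\dist(\cen(S),S')\ge7\sigma$, then $\log Z(S')\le\log Z(S)-1/4$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix A$_1$.\end{proof}

\section{VAPP-L method for solving NCCP}\label{sec:alg}
\subsection{Scheme VAPP-L}
We use the augmented Lagrangian restricted to $P$,
\[
L_\gamma(u,z)=\max_{p\in P}\Big\{L(u,p)-\frac{\|p-z\|^2}{2\gamma}\Big\}.
\]
The maximizer is $\Pi_P(z+\gamma\Theta(u))$, where $\Pi_P$ is the projection onto $P$.

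As in level methods~\cite{LNN}, we test a trial value $\ell$. With $z$ held at the center of the remaining multipliers, we take accelerated steps of the type in~\cite{AT}. While $L_\gamma$ stays above $\ell$, these steps contribute to a lower bound that does not depend on $z$. When it falls to $\ell$ or below, we obtain a cut that misses the center. The lower bound keeps accumulating after $z$ changes, so no inner problem has to be solved to a prescribed accuracy.

\algrule
\textbf{Level test} with level $\ell$, tolerance $\zeta>0$ and scale $\sigma>0$\\[2pt]
Set $\gamma=32\sigma^2/\zeta$, $\Lambda=B+\gamma\tau^2$, $\epsilon_i=\beta i/(2\Lambda)$ and $\theta_i=2/(i+1)$. Initialize $S=P$, $v=u^0$, $A=0$.\\
\textbf{Run.} Choose $z$ with $\|z-\cen(S)\|\le\sigma$, and set $x^0=v^0=v$. For $i=1,2,\dots$ compute
\begin{equation}\label{eq:step}
\begin{aligned}
y^i&=(1-\theta_i)x^{i-1}+\theta_iv^{i-1},&\qquad q^i&=\Pi_P\big(z+\gamma\Theta(y^i)\big),\\
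v^i&=\AP(y^i,q^i,v^{i-1},\epsilon_i),& x^i&=(1-\theta_i)x^{i-1}+\theta_iv^i .
\end{aligned}
\end{equation}
\begin{itemize}
\item[(a)] If $L_\gamma(x^i,z)>\ell$, \emph{accept} the step and add $\epsilon_i$ to $A$. If now $A\ge\beta R^2/(2\zeta)$, return $\bar p=A^{-1}\sum\epsilon_iq^i$, summed over the accepted steps of all runs.
\item[(b)] Otherwise store $x^i$, set $v\leftarrow v^{i-1}$ and $S\leftarrow\{p\in S:L(x^i,p)\ge\ell+\zeta\}$. If $S\ne\emptyset$, start a new run. If $S=\emptyset$, return $\bar u=\sum_j\lambda_jx_j$. Here the $x_j$ are the stored points, and $\lambda$ minimizes $\max_{p\in P}\sum_j\lambda_jL(x_j,p)$ over the unit simplex.
\end{itemize}
\algrule
\textbf{VAPP-L for solving (P)} with accuracy $\eta>0$ and parameter $k\ge1$\\[2pt]
\textbf{Step 0.} Choose $Q,r$ with $P\subset Q+r\BB$ and $\omega:=r+w(Q)/\sqrt k\le2\omega_k(P)$. Perform~\eqref{eq:step} once from $x^0=v^0=u^0$, with any $z\in P$, $\gamma=d_P/(\tau R)$ and the corresponding $\Lambda,\epsilon_1$. Set
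\[
\bar u=x^1,\quad\bar p=q^1,\quad\ell_+=f(\bar u),\quad\ell_-=\ell_+-\delta_0,\qquad\mbox{where }\delta_0=BR^2+\tfrac32\tau Rd_P .
\]
\textbf{Stage.} While $\delta:=\ell_+-\ell_->\eta$, call the level test with
\[
\ell=(\ell_++\ell_-)/2,\qquad\zeta=\delta/4,\qquad\sigma=(\omega/\sqrt k)(\delta/\eta)^{1/4}.
\]
If it returns a new $\bar u$, set $\ell_+=\ell+\zeta$. If it returns a new $\bar p$, set $\ell_-=\ell-\zeta$.\\
\textbf{Output} $(\bar u,\bar p)$.
\algrule
An \emph{iteration} is one execution of~\eqref{eq:step}, whether or not the step is accepted.

\subsection{Convergence rate analysis of VAPP-L for convex problem (P)}
Put $A_i=\epsilon_1+\dots+\epsilon_i=\beta i(i+1)/(4\Lambda)$.

\begin{lemma}[\textbf{Descent inequality within a run}]\label{le:desc}
Under Assumption~\ref{as}, for any $z$ and $\gamma>0$, the iterates~\eqref{eq:step} satisfy
\[
A_iL_\gamma(x^i,z)+D(u,v^i)\le\sum_{j=1}^i\epsilon_jL(u,q^j)+D(u,v^0)\qquad\forall u\in\UU,\ i\ge1 .
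\]
\end{lemma}
\begin{proof}See Appendix A$_2$.\end{proof}

\begin{lemma}[\textbf{Outcome and cost of the level test}]\label{le:test}
Let Assumption~\ref{as} hold, and put $N=1+4w(Q)/\sigma+2r^2/\sigma^2$. The level test stops within $N+\sqrt{2N\Lambda R^2/\zeta}$ iterations. It returns either $\bar u\in\UU$ with $f(\bar u)\le\ell+\zeta$, or $\bar p\in P$ with $\psi_R(\bar p)\ge\ell-\zeta$.
\end{lemma}
\begin{proof}See Appendix A$_3$.\end{proof}

We can now state the main result.

\begin{theorem}[\textbf{Convergence rate for convex (P)}]\label{th:main}
Let Assumption~\ref{as} hold.
\begin{itemize}
\item[\rm(i)] VAPP-L returns a pair with $f(\bar u)-\psi_R(\bar p)\le\eta$ in at most
\[
c\Big(k+\sqrt{\frac{kBR^2}\eta}+\frac{\tau R\,\omega_k(P)}\eta\Big)\quad\mbox{iterations.}
\]
\item[\rm(ii)] For each $t\ge c$, its parameters can be chosen so that it uses at most $t$ iterations and
\begin{equation}\label{eq:rate}
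f(\bar u)-F^*\le f(\bar u)-\psi_R(\bar p)\le c\min_{1\le k\le t}\Big\{\frac{kBR^2}{t^2}+\frac{\tau R\,\omega_k(P)}t\Big\}.
\end{equation}
\item[\rm(iii)] The right-hand side of~\eqref{eq:rate} is at most
\[
c\Big(\frac{BR^2}{t^2}+\frac{(BR^2)^{1/3}(\tau R\,w(P))^{2/3}}{t^{4/3}}+\frac{\tau R\,w(P)}{t^{3/2}}\Big).
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix A$_4$.\end{proof}

Under~\eqref{eq:slater}, the same bounds hold for $F(\tilde u)-F^*$ at the feasible point of Proposition~\ref{pr:feas}. For example, let $\CC=\RR^m_+$, and let every entry of $\ee$ equal $\min_j(-\Theta_j(\hat u))$. Then $w(P)\le M\sqrt{2\log(m+1)}$, where $M=\Delta/\min_j(-\Theta_j(\hat u))$ is the dual bound used in~\cite{ZZ}.

\subsection{Convergence rate analysis of VAPP-L for strongly convex problem (P)}
As in~\cite{ZZ}, we now take $K=\frac12\|\cdot\|^2$. Let $\UU^*$ be the solution set. We need only the growth condition
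\begin{equation}\label{eq:qg}
f(u)-F^*\ge\frac\mu2\dist(u,\UU^*)^2\qquad\forall u\in\UU,
\end{equation}
with $\mu>0$. It holds if $F$ is $\mu$-strongly convex and $P$ contains an optimal multiplier $p^*$, because $f\ge L(\cdot,p^*)$. Let VAPP-LS be the variant in which each level test uses the current $\bar u$ in place of $u^0$, and $\sqrt{2\delta/\mu}$ in place of $R$.

\begin{theorem}[\textbf{Convergence rate for strongly convex (P)}]\label{th:sc}
Let Assumption~\ref{as} and~\eqref{eq:qg} hold. VAPP-LS returns $\bar u$ with $f(\bar u)-F^*\le\eta$ in at most
\[
c\Big(k+\sqrt{\frac{kB}\mu}+\frac{\tau\,\omega_k(P)}{\sqrt{\mu\eta}}+\Big(1+\sqrt{\frac B\mu}\Big)\log^+\frac{\delta_0}\eta\Big)
\]
iterations. For each $t\ge c(1+B/\mu)$, its parameters can be chosen so that at most $t$ iterations give
\[
\frac\mu2\dist(\bar u,\UU^*)^2\le f(\bar u)-F^*\le\frac{c\,\tau^2\omega_t(P)^2}{\mu t^2}+\delta_0\exp\Big(-\frac t{c(1+\sqrt{B/\mu})}\Big).
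\]
The first term on the right is at most $c\,\tau^2w(P)^2/(\mu t^3)$.
\end{theorem}
\begin{proof}See Appendix A$_5$.\end{proof}

\section{Lower bounds and optimal rates for various cones}\label{sec:low}
In this section $\CC$ has nonempty interior, $P$ is given by~\eqref{eq:slater}, and $K=\frac12\|\cdot\|^2$. The hard instances have $\UU=\RR^n$, $u^0=0$, $G=0$ and $\Omega=0$.

We consider deterministic methods that know $\CC,\ee,\Delta,\hat u$ and the constants of the problem, and that may perform unlimited computation. They access $F$ and $\Theta$ through \emph{calls}. A call submits $(v,q,\epsilon)$ and returns $F(v)$, $\Theta(v)$ and $\AP(v,q,v,\epsilon)$. An iteration of VAPP or VAPP-L takes at most three calls.

\begin{definition}
The set $P$ \emph{shatters} vectors $b_1,\dots,b_k$ with margin $s\ge0$ if there are numbers $\alpha_i$ with the following property: for each $\chi\in\{\pm1\}^k$, some $p\in P$ satisfies $\chi_i(\ip{b_i}p-\alpha_i)\ge s$ for all $i$. For integers $1\le k\le m$, let $\lw_k(P)$ be $\sqrt k$ times the largest margin with which $P$ shatters $k$ orthonormal vectors.
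\end{definition}

\begin{theorem}[\textbf{Lower bounds}]\label{th:low}
Fix $\CC,\ee,\Delta,\tau$, an integer $0\le t<m$, and $n\ge2t+3$. Put $k=t+1$. For every deterministic method making $t$ calls, there are instances with affine $\Theta$, satisfying Assumption~\ref{as} and~\eqref{eq:slater}, on which its output $u$ obeys the following bounds.
\begin{itemize}
\item[\rm(i)] For any given $R>0$,
\[
f(u)-F^*\ge\min\Big\{\frac\Delta8,\ \frac{\tau R\,\lw_k(P)}{16k}\Big\}.
\]
\item[\rm(ii)] For any given $0<\mu\le\tau^2\Delta/(32\|\ee\|^2)$, the objective is $\mu$-strongly convex and
\[
f(u)-F^*\ge\min\Big\{\frac\Delta8,\ \frac{\tau^2\lw_k(P)^2}{128\mu k^2}\Big\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix A$_6$.\end{proof}

For feasible outputs, $f(u)=F(u)$. The minimum with a multiple of $\Delta$ is unavoidable, since $\hat u$ has error at most $\Delta$. It remains to compare the widths in the upper and lower bounds.

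\begin{proposition}[\textbf{Widths of an arbitrary multiplier set}]\label{pr:any}
For every compact convex $P\subset\RR^m$, there is an integer $1\le k\le m$ with
\[
\lw_k(P)\ge\frac{w(P)}{c\sqrt k\,\log^3(2m)} .
\]
\end{proposition}
\begin{proof}See Appendix A$_7$.\end{proof}

Hence, for every cone, some $t<m$ has worst-case error at least
\[
\min\Big\{\frac\Delta8,\ \frac{\tau R\,w(P)}{c\log^3(2m)\,(t+1)^{3/2}}\Big\}.
\]
In this sense $w(P)$ is, up to $\log^3(2m)$, the best constant in the $t^{-3/2}$ bound of Theorem~\ref{th:main}. Part (ii) of Theorem~\ref{th:low} gives the same conclusion for $w(P)^2$ in Theorem~\ref{th:sc}, up to $\log^6(2m)$.

For the standard cones we can say more. Let $\mathcal K_\nu^{d+1}=\{(x_0,\bar x):x_0\ge\|\bar x\|_\nu\}$, and let $\mathcal S^d_+$ be the semidefinite cone with the Frobenius inner product. In each factor take $\ee=\varrho(1,0)$ or $\ee=\varrho I$, with a common $\varrho>0$. Every Slater point satisfies the first condition in~\eqref{eq:slater} for some such $\varrho$. Put $M=\Delta/\varrho$.

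\begin{proposition}[\textbf{Widths for the standard cones}]\label{pr:std}
The upper bounds below hold for all $k\ge1$, and the lower bounds for integers $1\le k\le m/6$.
\begin{itemize}
\item[\rm(i)] If $\CC=(\mathcal S^d_+)^l$ or $\CC=(\mathcal K_2^{d+1})^l$, then
\[
\omega_k(P)\le cM\min\{1,\sqrt{(d+\log l)/k}\},\qquad\lw_k(P)\ge c^{-1}M\min\{1,\sqrt{d/k}\}.
\]
\item[\rm(ii)] If $\CC=\mathcal K^{d+1}_\nu$ with $2\le\nu\le\infty$, then $\omega_k(P)\le cM\sqrt{\log(2d)}\,k^{1/\nu-1/2}$ and $\lw_k(P)\ge Mk^{1/\nu-1/2}$.
\item[\rm(iii)] If $\CC=\mathcal K^{d+1}_\nu$ with $1\le\nu\le2$, then $\omega_k(P)\le cMd^{1/\nu-1/2}$ and $\lw_k(P)\ge c^{-1}Md^{1/\nu-1/2}$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix A$_8$.\end{proof}

Since $\RR^m_+=(\mathcal S^1_+)^m$, Theorems~\ref{th:main}--\ref{th:low} give the following optimal rates. They hold for $c\le t\le m/6-1$, as long as the error is below $\Delta/8$. The last column is the ratio between the upper and lower bounds in the convex case, up to an absolute constant. In the strongly convex case the ratio is squared, the conditions of Theorems~\ref{th:sc} and~\ref{th:low}(ii) apply, and the exponentially small term is omitted.
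\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|l|l|l|l|}
\hline
\mbox{cone}&\mbox{convex, }B=0\ \ (\times\,\tau RM)&\mbox{strongly convex}\ \ (\times\,\tau^2M^2/\mu)&\mbox{ratio}\\
\hline
\RR^m_+&t^{-3/2}&t^{-3}&\sqrt{\log m}\\
\mathcal K^{d+1}_\nu,\ \nu>2&t^{-3/2+1/\nu}&t^{-3+2/\nu}&\sqrt{\log d}\\
\mathcal K^{d+1}_\nu,\ \nu\le2&d^{1/\nu-1/2}\,t^{-1}&d^{2/\nu-1}\,t^{-2}&1\\
(\mathcal S^d_+)^l,\ (\mathcal K_2^{d+1})^l&\min\{t^{-1},\sqrt d\,t^{-3/2}\}&\min\{t^{-2},d\,t^{-3}\}&\sqrt{1+(\log l)/d}\\
\hline
\end{array}
\]
In this range of $t$, the exponents of~\cite{ZZ} are therefore optimal for a single second-order cone. For a single semidefinite constraint they are optimal only up to $t\approx d$, although $m=d(d+1)/2$.

\section{Issues in the implementation of VAPP-L}\label{sec:impl}
The method needs the set $P$ and bounds $B,\tau,R$. VAPP-LS also needs $\mu$. Each iteration solves one problem~\eqref{eq:AP}, evaluates $\Theta$ twice and $F$ once, and projects twice onto $P$. This is comparable to an iteration of VAPP.

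The coordinator does more work than in VAPP. After each cut it tests whether $S$ is empty and computes a new center. These tasks involve only $P$, $Q$ and the stored values $F(x_j),\Theta(x_j)$, so their size is independent of $n$. If $Q$ is a point, the center is the projection of that point onto $S$. In general it is the mean of a bounded function under a log-concave density. It is needed only to accuracy $\sigma$, so it can be estimated by sampling~\cite{LV}. Our theorems count subproblems and evaluations of the data, and make no claim about total running time.

\section{Appendix}
\noindent\textbf{A$_1$: Proof of Proposition~\ref{pr:center} (Cuts that miss the center).}\\
We use two classical facts. Marginals of log-concave functions are log-concave (Pr\'ekopa~\cite{Pre}). Under a log-concave density, each closed halfspace containing the mean has probability at least $1/e$ (Gr\"unbaum's inequality, see~\cite{LV}). By scaling, assume $\sigma=1$.

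(i) Choose $p\in S$ and $y\in Q$ with $\|y-p\|\le r$. Then $V_S(\xi)\le\frac12\|\xi-y\|^2+\frac12r^2$, which gives the lower bound.

For the upper bound we recall a proof of McMullen's inequality~\cite{McM,Vit}. Let
\[
W(\lambda)=(2\pi)^{-m/2}\int e^{-\dist(\xi,\lambda Q)^2/2}\,d\xi ,\qquad\lambda\ge0,
\]
so that $Z(S)\le W(1)$ and $W(0)=1$. The function $\dist(\xi,\lambda Q)^2$ is jointly convex, hence $\log W$ is concave. It is also at least $\|\xi\|^2-2\lambda h_Q(\xi)$. Thus, for $0<\lambda\le1$,
\[
\log W(1)\le\lambda^{-1}\log W(\lambda)\le\lambda^{-1}\log\EE e^{\lambda h_Q(g)}.
\]
The right-hand side tends to $w(Q)$ as $\lambda\downarrow0$.

(ii) There is a unit vector $b$ with $\ip b{p'-\cen(S)}\ge7$ for all $p'\in S'$. Let $\xi$ have density proportional to $e^{-V_S}$. This density is log-concave and has Gaussian tails. Put $X=\ip b{\xi-p(\xi)}$.

\emph{Step 1. Estimate the variance of $X$.} The function
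\[
V(\xi,\theta)=\min_{y\in Q,\,p\in S}\tfrac12\|\xi-y+\theta b\|^2+\tfrac12\|y-p+\theta b\|^2
\]
is jointly convex. So $I(\theta)=\int e^{-V(\xi,\theta)}d\xi$ satisfies $I(\theta)I(-\theta)\le I(0)^2$. Inserting $(y(\xi),p(\xi))$ gives $V(\xi,\theta)\le V_S(\xi)+\theta X+\theta^2$, and therefore $I(\theta)\ge I(0)e^{-\theta^2}\EE e^{-\theta X}$. With $X'$ an independent copy of $X$,
\[
1+\theta^2\operatorname{Var}X\le\EE\cosh\big(\theta(X-X')\big)=\EE e^{\theta X}\,\EE e^{-\theta X}\le e^{2\theta^2}.
\]
Letting $\theta\to0$ yields $\operatorname{Var}X\le2$.

\emph{Step 2. Estimate $Z(S')$.} We have $\ip b{p(\xi)-\cen(S)}=\ip b{\xi-\EE\xi}-(X-\EE X)$. Cantelli's inequality gives $\Pr(X-\EE X\le-4)\le1/9$. With Gr\"unbaum's inequality, the event $\ip b{p(\xi)-\cen(S)}\le4$ has probability at least $1/e-1/9>1/4$.

On this event, take any $(y',p')\in Q\times S'$, and write $y'=y(\xi)+y''$ and $p'=p(\xi)+p''$. Then $\|p''\|\ge3$. Expand the quadratic defining $V_S$ around its minimizer over $Q\times S$. The linear term is nonnegative, so its value at $(y',p')$ is at least
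\[
V_S(\xi)+\tfrac12\|y''\|^2+\tfrac12\|y''-p''\|^2\ge V_S(\xi)+\tfrac14\|p''\|^2\ge V_S(\xi)+\tfrac94 .
\]
Since $V_{S'}\ge V_S$ everywhere, $Z(S')/Z(S)\le\frac34+\frac14e^{-9/4}<e^{-1/4}$.\qed

\medskip\noindent\textbf{A$_2$: Proof of Lemma~\ref{le:desc} (Descent inequality within a run).}\\
Write $y=y^i$ and $q=q^i$, and define the convex function
\[
\tilde L(u)=G(y)+\ip{\nabla G(y)}{u-y}+J(u)+\ip q{\Omega(y)+\nabla\Omega(y)(u-y)+\Phi(u)}-\frac{\|q-z\|^2}{2\gamma}.
\]
Convexity of $G+\ip q\Omega$ gives $\tilde L(u)\le L(u,q)-\|q-z\|^2/(2\gamma)$. Hence
\begin{equation}\label{eq:lowm}
\tilde L(u)\le\min\{L(u,q),L_\gamma(u,z)\}.
\end{equation}
The point $q$ maximizes the $1/\gamma$-strongly concave function $\ip p{\Theta(y)}-\|p-z\|^2/(2\gamma)$ on $P$. So, for $p\in P$,
\[
L(u,p)-\frac{\|p-z\|^2}{2\gamma}\le L(u,q)-\frac{\|q-z\|^2}{2\gamma}+\ip{p-q}{\Theta(u)-\Theta(y)}-\frac{\|p-q\|^2}{2\gamma}.
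\]
By (H$_3$), the last two terms sum to at most $\gamma\tau^2\|u-y\|^2/2$. With (H$_2$) we obtain
\begin{equation}\label{eq:upm}
L_\gamma(u,z)\le\tilde L(u)+\frac\Lambda2\|u-y\|^2 .
\end{equation}
Now $\theta_i=\epsilon_i/A_i$, $x^i-y=\theta_i(v^i-v^{i-1})$ and $\Lambda A_i\theta_i^2\le\beta$. Therefore
\begin{align*}
A_iL_\gamma(x^i,z)&\le A_{i-1}\tilde L(x^{i-1})+\epsilon_i\tilde L(v^i)+D(v^i,v^{i-1})\\
&\le A_{i-1}\tilde L(x^{i-1})+\epsilon_i\tilde L(u)+D(u,v^{i-1})-D(u,v^i),
\end{align*}
where the term with $A_0=0$ is omitted. The first line uses~\eqref{eq:upm} and convexity. The second is the optimality condition for $v^i$, which minimizes $\epsilon_i\tilde L+D(\cdot,v^{i-1})$ on $\UU$. Apply~\eqref{eq:lowm} and sum over the steps.\qed

\medskip\noindent\textbf{A$_3$: Proof of Lemma~\ref{le:test} (Outcome and cost of the level test).}\\
\emph{Step 1. Count the runs.} A point $p$ that survives a cut satisfies
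\[
\ell+\zeta\le L(x^i,p)\le L_\gamma(x^i,z)+\frac{\|p-z\|^2}{2\gamma}\le\ell+\frac{\|p-z\|^2}{2\gamma}.
\]
Thus $\|p-z\|\ge\sqrt{2\gamma\zeta}=8\sigma$, and $p$ is at distance at least $7\sigma$ from the old center. By Proposition~\ref{pr:center}, at most $N-1$ cuts leave $S$ nonempty. So there are at most $N$ runs. Each is finite because $A_i\to\infty$.

\emph{Step 2. Count the iterations.} Let run $j$ have $n_j$ iterations. Just before the last iteration of the test, $A=\sum_jA_{n_j-1}<\beta R^2/(2\zeta)$. Hence $\sum_j(n_j-1)^2\le2\Lambda R^2/\zeta$. The Cauchy--Schwarz inequality gives $\sum_jn_j\le N+\sqrt{2N\Lambda R^2/\zeta}$.

\emph{Step 3. Check the output.} Suppose the test stops in (b). Then $\min_jL(x_j,p)<\ell+\zeta$ for every $p\in P$. By the minimax theorem, $\max_{p\in P}\sum_j\lambda_jL(x_j,p)\le\ell+\zeta$. Convexity of $L(\cdot,p)$ gives $f(\bar u)\le\ell+\zeta$.

Suppose it stops in (a). Apply Lemma~\ref{le:desc} at the last accepted step of each run, where $L_\gamma(x^i,z)>\ell$. The next run starts at the point $v^i$ of that step, and a run with no accepted step leaves $v$ unchanged. The distances therefore telescope, and
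\[
A\ell\le A\,L(u,\bar p)+D(u,u^0)\qquad\forall u\in\UU .
\]
Since $A\ge\beta R^2/(2\zeta)$, we get $\psi_R(\bar p)\ge\ell-\zeta$.\qed

\medskip\noindent\textbf{A$_4$: Proof of Theorem~\ref{th:main} (Convergence rate for convex (P)).}\\
(i) In Step 0, Lemma~\ref{le:desc} gives $L_\gamma(x^1,z)\le\psi_R(q^1)+\Lambda R^2$. Also $f(x^1)\le L_\gamma(x^1,z)+d_P^2/(2\gamma)$. Hence $f(x^1)-\psi_R(q^1)\le\delta_0$. By Lemma~\ref{le:test}, the inequalities $f(\bar u)\le\ell_+$ and $\psi_R(\bar p)\ge\ell_-$ hold throughout, and each stage multiplies $\delta$ by $3/4$. So the output has the stated accuracy.

Consider a stage, and put $\vartheta=\eta/\delta<1$. Since $r\le\omega$,
\[
N=1+4k\vartheta^{1/4}\frac{w(Q)}{\sqrt k\,\omega}+2k\vartheta^{1/2}\frac{r^2}{\omega^2}\le1+4k\vartheta^{1/4}\le5k .
\]
Moreover, $2N\Lambda R^2/\zeta=8NBR^2/\delta+1024N\sigma^2\tau^2R^2/\delta^2$. The cost of the stage is therefore at most
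\begin{equation}\label{eq:stage}
N+\sqrt{8NBR^2/\delta}+72\,\tau R\,\omega\,\vartheta^{-1/4}/\delta .
\end{equation}
With $X=\sqrt{kBR^2/\eta}$ and $Y=\tau R\omega/\eta$, this is at most $1+c(k+X+Y)\vartheta^{1/4}$. The values of $\vartheta$ form a geometric sequence below $1$, so $\sum\vartheta^{1/4}\le c$. By~\eqref{eq:om}, $\delta_0/\eta\le X^2+5\sqrt k\,Y$. Hence the number of stages is at most $1+c\log^+(\delta_0/\eta)\le c(k+X+Y)$. This proves (i).

(ii) Let $c_1\ge1$ be the constant in (i). Let $t\ge3c_1$ and $1\le k\le t$. Run the method with parameter $k'=\max\{1,k/(3c_1)\}$ and
\[
\eta=9c_1^2k'BR^2/t^2+3c_1\tau R\,\omega_{k'}(P)/t .
\]
Each of the three terms in (i) contributes at most $t/3$. Finally, $k'\le k$ and $\omega_{k'}(P)\le\sqrt{3c_1}\,\omega_k(P)$ by~\eqref{eq:om}.

(iii) Use $\omega_k(P)\le w(P)/\sqrt k$. The two resulting terms are equal at $k_0=(\tau w(P)t/(BR))^{2/3}$, with $k_0=\infty$ if $B=0$. Take for $k$ the point of $[1,t]$ nearest to $k_0$. The cases $k_0<1$, $1\le k_0\le t$ and $k_0>t$ give the three terms in order.\qed

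\medskip\noindent\textbf{A$_5$: Proof of Theorem~\ref{th:sc} (Convergence rate for strongly convex (P)).}\\
After Step 0 we have $\ell_-\le F^*$ and $f(\bar u)\le\ell_+$. Suppose these inequalities hold at the start of a stage. By~\eqref{eq:qg}, some solution $u^*$ lies within $\sqrt{2\delta/\mu}$ of $\bar u$. If the test returns $\bar p$, then $F^*\ge L(u^*,\bar p)\ge\ell-\zeta$. If it returns $\bar u$, then $f(\bar u)\le\ell+\zeta$. So both inequalities persist.

With $R^2=2\delta/\mu$, the cost~\eqref{eq:stage} is at most
\[
1+4k\vartheta^{1/4}+4\sqrt{B/\mu}\,\big(1+2\sqrt k\,\vartheta^{1/8}\big)+102\,\tau\omega\,\vartheta^{1/4}/\sqrt{\mu\eta}.
\]
Summing over at most $1+c\log^+(\delta_0/\eta)$ stages proves the iteration bound, with some constant $c_1\ge1$.

For $t\ge4c_1(1+B/\mu)$, take $k=t/(4c_1)$, so that $\sqrt{kB/\mu}\le k$. Take
\[
\eta=\frac{\tau^2\omega_k(P)^2}{\mu k^2}+\delta_0\exp\Big(-\frac k{1+\sqrt{B/\mu}}\Big).
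\]
Each of the four terms in the iteration bound then contributes at most $t/4$. The stated rate follows from~\eqref{eq:om}.\qed

\medskip\noindent\textbf{A$_6$: Proof of Theorem~\ref{th:low} (Lower bounds).}\\
We use a resisting oracle in the manner of Nemirovski and Yudin~\cite{NY}. Set $\mu=0$ in case (i). We may assume $\lw_k(P)>0$. For $0<s\le\lw_k(P)/\sqrt k$, put $R=\tau s/(8\mu\sqrt k)$ in case (ii), and define
\[
\rho=R/\sqrt k,\qquad\kappa=\tau\rho/4,\qquad\hat\rho=2(\|\ee\|+\kappa)/\tau,\qquad\eta=\kappa s/2 .
\]
Take the largest such $s$ for which $\eta\le\Delta/4$. In both cases the claimed bound equals $\eta/2$, and
\[
\mu R^2\le\eta,\qquad \mu\hat\rho^2/2\le4\mu\|\ee\|^2/\tau^2+\mu\rho^2/4\le\Delta/4 .
\]
The set $P/2\subset P$ shatters some orthonormal $b_1,\dots,b_k$ with margin $s/2$ and offsets $\alpha_1,\dots,\alpha_k$.

\emph{Step 1. The instances.} An instance is specified by orthonormal vectors $a_0,\dots,a_k\in\RR^n$, a permutation $\pi$ and signs $\chi_i$. With $x_i=\ip{a_i}u$, put
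\[
\lambda_0=\frac{x_0}{\hat\rho},\qquad\lambda_1=1-\frac{x_0}{\hat\rho}-\frac{x_1}\rho,\qquad\lambda_i=\frac{x_{i-1}-x_i}\rho\ \ (2\le i\le k),\qquad\lambda_{k+1}=\frac{x_k}\rho .
\]
These numbers sum to $1$. Let $\iota(u)=0$ if they are all nonnegative, and $\iota(u)=+\infty$ otherwise. Define
\[
\phi_0(p)=\Delta-\frac{\mu\hat\rho^2}2-\ip\ee p,\qquad\phi_i(p)=\kappa\chi_i\big(\ip{b_{\pi(i)}}p-\alpha_{\pi(i)}\big)\ \ (1\le i\le k),\qquad\phi_{k+1}=0 .
\]
Take $J=\iota+\frac\mu2\|\cdot\|^2+\sum_i\lambda_i\phi_i(0)$ and $\Phi=\sum_i\lambda_i\nabla\phi_i$. Then
\[
L(u,p)=\iota(u)+\frac\mu2\|u\|^2+\sum_{i=0}^{k+1}\lambda_i\phi_i(p).
\]
The mapping $\Theta=\Phi$ is affine, with Lipschitz constant at most $(\|\ee\|+\kappa)/\hat\rho+2\kappa/\rho=\tau$.

By shattering, some $p^\circ\in P/2$ has $\phi_i(p^\circ)\ge\eta$ for $1\le i\le k$. Also $\phi_0(p^\circ)\ge\Delta/4\ge\eta$. Hence
\begin{equation}\label{eq:hard}
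f(u)\ge L(u,p^\circ)\ge\iota(u)+\frac\mu2\|u\|^2+\eta(1-\lambda_{k+1}).
\end{equation}
The point $\rho(a_1+\dots+a_k)$ has norm $R$, $\Theta=0$ and $F=\mu R^2/2$. With~\eqref{eq:hard}, this shows that $0\le F^*\le\eta/2$ and that some solution has norm at most $R$. The point $\hat u=\hat\rho a_0$ has $\Theta(\hat u)=-\ee$ and $F(\hat u)=\Delta$, so~\eqref{eq:slater} holds.

\emph{Step 2. The answers.} Fix $a_0$ in advance. Let call $i$ be $(v,q,\epsilon)$. Choose $a_i$ orthogonal to $a_0,\dots,a_{i-1}$ and to all points $v$ submitted so far, including the current one. Let $\pi(i)$ be an unused index $j$ maximizing $|\ip{b_j}q-\alpha_j|$. Choose $\chi_i$ so that $\phi_i(q)\le0$. Whatever is chosen later, $\phi_j(q)\ge\phi_i(q)$ for all $j>i$, and $v$ lies in $E=\{a_i,\dots,a_k\}^\perp$.

Projecting $u$ onto $E$ moves the weights $\lambda_{i+1},\dots,\lambda_{k+1}$ to $\lambda_i$. So it increases neither $L(u,q)$ nor $\|u-v\|$. The unique solution of the subproblem therefore lies in $E$.

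On $E$, the function $L$ agrees with the function $L^i$ obtained by setting $x_i=\dots=x_k=0$ in the weights. The subproblem for $L^i$ has its solution in $\operatorname{span}(v,a_0,\dots,a_{i-1})\subset E$. Thus the two subproblems have the same solution. This solution, $F(v)$ and $\Theta(v)$ are determined by $L^i$, which does not depend on later choices. So the answers are consistent with the final instance.

\emph{Step 3. The output.} After $t$ calls, choose $a_k$ orthogonal to the earlier $a_i$, to the submitted points and to the output $u$. This is possible because $n>2k$. Complete $\pi$ and set $\chi_k=1$. Then $\lambda_{k+1}=0$ at $u$, and~\eqref{eq:hard} gives $f(u)-F^*\ge\eta/2$.\qed

\medskip\noindent\textbf{A$_7$: Proof of Proposition~\ref{pr:any} (Widths of an arbitrary multiplier set).}\\
We use two published results.
\begin{itemize}
\item[(F1)] (Figiel, Tomczak-Jaegermann and Pisier; see~\cite{Pis}.) For a norm $|\cdot|$ on $\RR^j$ with dual norm $|\cdot|_*$, there is a positive definite $T$ with $\EE|Tg|_*\cdot\EE|T^{-1}g|\le cj\log(2j)$.
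\item[(F2)] (Mendelson and Vershynin~\cite[Theorem 1]{MV}.) Let $0<\varepsilon<1$. A subset of $[-1,1]^l$ can be covered by $(2/\varepsilon)^{ck}$ Euclidean balls of radius $\varepsilon\sqrt l$. Here $k$ is the largest number of coordinate vectors that it shatters with margin $\varepsilon/c$.
\end{itemize}
We also use that, for any norm and fixed vectors $b_i$, the quantity $\EE|\sum_i\lambda_ig_ib_i|$ is nondecreasing in each $|\lambda_i|$. This holds because it is even and convex in $\lambda_i$. The halving argument below is of the kind used for volume numbers in~\cite{Pis}. Assume $w(P)>0$, and put $P_0=P-P$ and $E_0=\operatorname{span}P_0$.

\emph{Step 1. Find a good subspace.} Given $E_j\ne\{0\}$, let $|\cdot|$ be the norm on $E_j$ whose unit ball is the orthogonal projection of $P_0$. Its dual norm is $h_{P_0}$. Take $T$ from (F1), and put $l=\lceil\dim E_j/2\rceil$. Scale $T$ so that its $l$-th smallest eigenvalue is $1$. Let $b_1,\dots,b_l$ be orthonormal eigenvectors for the $l$ smallest eigenvalues, in increasing order. Put $E_{j+1}=\operatorname{span}(b_1,\dots,b_{l-1})$, and let $E_j'$ be its orthogonal complement in $E_j$. Then $T\succeq I$ on $E_j'$.

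This splits $E_0$ into at most $\log_2(2m)$ orthogonal subspaces $E'_j$. Since $h_{P_0}$ is subadditive, for some $j$ the projection of $P_0$ onto $E_j'$ has width at least $w(P)/\log_2(2m)$. For this $j$, $\EE|Tg|_*$ is at least as large. Let $\chi$ be a uniformly random sign vector. Jensen's inequality and (F1) give
\[
\EE\Big|\sum_{i\le l}\chi_ib_i\Big|\le\sqrt{\frac\pi2}\,\EE\Big|\sum_{i\le l}g_ib_i\Big|\le\sqrt{\frac\pi2}\,\EE|T^{-1}g|\le\frac1{2s},\qquad s:=\frac{w(P)}{c\,l\log^2(2m)} .
\]

\emph{Step 2. Find shattered vectors.} Let $P'\subset\RR^l$ be the image of $P$ under $p\mapsto(\ip{b_i}p)_{i\le l}$. By Markov's inequality, $s\chi\in P'-P'$ for at least half of all $\chi$. Two points $s\chi$ in one ball of radius $s\sqrt l/2$ differ in at most $l/4$ signs. By Hoeffding's inequality, such a ball contains at most a fraction $e^{-l/8}$ of all these points.

The set $P'-P'$ also contains a pair $\pm s\chi$. So covering it takes at least $\max\{2,e^{l/8}/2\}\ge e^{l/16}$ such balls. Consequently, covering $P'$ takes at least $e^{l/32}$ balls of radius $s\sqrt l/4$.

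A translate of $P'/d_P$ lies in $[-1,1]^l$. Apply (F2) with $\varepsilon=s/(4d_P)\le1/4$. Since $d_P\le\sqrt{2\pi}\,w(P)$, we have $\log(2/\varepsilon)\le c\log(2m)$. Thus $P$ shatters $k\ge l/(c\log(2m))$ of the vectors $b_i$ with margin $s/c$. Therefore $\sqrt k\,\lw_k(P)\ge ks/c\ge w(P)/(c\log^3(2m))$.\qed

\medskip\noindent\textbf{A$_8$: Proof of Proposition~\ref{pr:std} (Widths for the standard cones).}\\
By scaling, let $M=1$.

(i) We have $P\subset\sqrt2\,\BB$ and $h_P(g)=\max\{0,X_1,\dots,X_l\}$. Here $X_j=\lambda_{\max}(g_j)$ for semidefinite factors, and $X_j=g_{j0}+\|\bar g_j\|$ for second-order factors. Each $X_j$ is $\sqrt2$-Lipschitz in $g$ and has mean at most $2\sqrt d$. Gaussian concentration gives $w(P)\le2\sqrt d+2\sqrt{\log(l+1)}$. This proves the upper bound.

For the lower bound there are three cases.
\begin{itemize}
\item For $(\mathcal S^1_+)^l$, the set $P$ contains $[0,1/k]^k\times\{0\}$. This gives margin $1/(2k)$.
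\item For second-order cones, select $k$ coordinates of the vectors $\bar p_j$ within $n'=\lceil k/d\rceil$ factors. Set $p_{j0}=1/n'$ in these factors. The selected coordinates can independently take the values $\pm1/(n'\sqrt{\min\{k,d\}})$.
\item For $(\mathcal S^d_+)^l$ with $d\ge2$, put $d'=\lfloor d/2\rfloor$, so that $k\le m/6\le l(d')^2$. Select $k$ matrix positions $(i,j)$ with $i\le d'<j\le2d'$, using $n'=\lceil k/d'\rceil$ rows in total. The matrices $(E_{ij}+E_{ji})/\sqrt2$ are orthonormal. For a row $i$ with $h$ selected positions and prescribed signs $\chi_j$, let $y$ be the unit vector with $y_i=1/\sqrt2$ and $y_j=\chi_j/\sqrt{2h}$ at those positions. The sum of the matrices $yy^\top/n'$, each placed in its factor, lies in $P$. It realizes the signs with margin $1/(n'\sqrt{2\min\{k,d'\}})$.
\end{itemize}
Multiplying each margin by $\sqrt k$ gives the claim.

(ii) Let $1/\nu+1/\nu'=1$, so that $P=\{p:\|\bar p\|_{\nu'}\le p_0\le1\}$. The entries of $\bar p$ with modulus above $k^{-1/\nu'}$ have $\ell_1$ norm at most $k^{1/\nu}$. The other entries have Euclidean norm at most $r=k^{1/\nu-1/2}$. Take $Q=[0,1]\times\{\bar p:\|\bar p\|_1\le k^{1/\nu}\}$. Then $w(Q)\le1+k^{1/\nu}\sqrt{2\log(2d)}$, which proves the upper bound. For the lower bound, any $k$ coordinates of $\bar p$ are shattered with margin $k^{-1/\nu'}$.

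(iii) The radius of $P$ is at most $\sqrt2\,d^{1/\nu-1/2}$. For the lower bound, take the normalized indicator vectors of $k$ disjoint groups of $\lfloor d/k\rfloor$ coordinates. Vectors $\bar p$ with entries $\pm d^{-1/\nu'}$ shatter them with margin $\sqrt{\lfloor d/k\rfloor}\,d^{-1/\nu'}\ge d^{1/\nu-1/2}/\sqrt{2k}$.\qed

\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282.
\end{thebibliography}

\end{document}
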